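# Exact Safety for Lipschitz End-to-End Imitation Learning, with Sharp Sample Bounds for Smooth Nondegenerate Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cosner, Yue and Ames showed that a Lipschitz end-to-end controller which imitates a robust control barrier function (CBF) expert keeps the state in an enlargement of the safe set. With $n$ states, $m$ inputs and expert margin $a$, their conditions require order $a^{-(n-1)}$ demonstrations along the compact boundary of that set. We prove invariance of the safe set itself from $O(a^{-(n-1)/2})$ demonstrations of a Lipschitz robust expert, fitted to accuracy of order $\sqrt a$. If $L_gh$ vanishes transversally on the boundary, the count falls to $O(a^{-(n-1-m)/2})$ for $m<n-1$ and to $O(\log(1/a))$ for $m=n-1$.

For smooth nondegenerate systems and large $L$, the least number of demonstrations that makes every $L$-Lipschitz interpolant safe is of order $L^{n-1}\int_{\partial\mathcal C}\beta^{-(n-1)/2}$, where $\beta$ is the time derivative of the barrier under the expert. Finally, for a transversal class with $m<n-1$, unknown drift and approximately known $L_gh$, we find the minimax order over all learners of static feedback, for every integer smoothness order and Gaussian noise level.

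## I. Introduction

Imitation learning (IL) turns demonstrations by an expert into a feedback law that acts directly on sensor data [2]. When that feedback must be safe, the designer needs to know how many demonstrations to collect, where to collect them, and how closely to fit them. This paper addresses these questions for experts built from control barrier functions.

CBFs express forward invariance of a safe set as an inequality that is affine in the input [3]. Tightening the inequality gives robustness to input disturbances, in the sense of input-to-state safety (ISSf) [4], and to measurement errors [5]. The tunable robust optimization program (TR-OP) of [6] combines both tightenings.

Finitely many samples can verify such inequalities with the help of Lipschitz bounds [7], and the sampling resolution may vary over the state space [8], [9]. In certified Lipschitz optimization, Bachoc, Cesari and Gerchinovitz [10], extending work of Hansen, Jaumard and Lu, characterize the number of evaluations by an integral, up to a logarithmic factor. Counting samples by integrating a local radius is an idea from that literature.

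Within IL, guarantees are known for approximations of robust model predictive controllers [11], [12]. Koochakzadeh and Makin [13] obtain minimax rates for the finite-horizon probability of violating a Lyapunov decrease condition, under a coverage assumption and a prescribed synthesis rule. The closest work is by Cosner, Yue and Ames [1], whose framework remains in use for vision-based policies [14]. They prove invariance of an enlarged set from a uniform net of boundary demonstrations. We know of no earlier determination of how many demonstrations this transfer of safety requires.

Our starting point is that an imitation error reaches the barrier only through $L_gh$. The ISSf term of the expert therefore absorbs errors as large as the *square root* of its margin, and fine sampling is needed only where $L_gh$ is small. This leads to four results.

1. With the thresholds used in its proof, the theorem of [1] can be strengthened to exact safety whenever its conclusion is not vacuous (Proposition 1).
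2. For Lipschitz experts and learners, graded sampling gives exact safety and at least halves the exponent in the number of demonstrations (Theorem 2, Corollary 1). For irregular experts, a dataset meeting the conditions of [1] with a constant factor to spare has an equally small sufficient subset (Corollary 2).
3. For each smooth nondegenerate plant and Lipschitz robust expert, graded sampling is optimal up to constants for making all $L$-Lipschitz interpolants safe, once $L$ is large (Theorem 3).
4. On a transversal class of uncertain plants with $m<n-1$, no adaptive or randomized learner of static feedback improves the exponent. We also find the sharp effect of smoothness and label noise on this class (Theorem 4).

We illustrate the bounds on inverted pendula.

## II. Problem Setup

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad n\ge2,$$
with $f$ and $g$ locally Lipschitz. We write $|\cdot|$ for the Euclidean norm and $B(x,t)$ for a closed ball. The letters $c,C$ denote positive constants that may change between occurrences, and $\asymp$ denotes two-sided bounds with such constants.

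### A. Imitation Learning

An expert $k$ has access to the state. The learned controller $k_\theta$ sees only a measurement $\mathbf c(x)$, such as an image, and is trained on pairs $(\mathbf c(x_i),k(x_i))$, $i=1,\dots,N$. The resulting state feedback is
$$\pi=k_\theta\circ\mathbf c,$$
which we assume to be locally Lipschitz. As in [1], our sufficient conditions concern the trained map $\pi$, whatever procedure produced it.

### B. Safety and Control Barrier Functions

Let $h:\mathbb R^n\to\mathbb R$ be $C^1$, and set
$$\mathcal C=\{h\ge0\},\qquad \mathcal C_\gamma=\{h\ge-\gamma\},\qquad \Sigma=\{h=0\}\neq\emptyset,\qquad d=n-1 .$$
Following [1], we assume that $0$ is a regular value of $h$ and that every set $\{|h|\le\delta\}$ is compact. We abbreviate
$$p=L_fh,\qquad q=(L_gh)^\top,\qquad Z=\{x\in\Sigma:q(x)=0\},$$
so that $\dot h=p+q\cdot u$.

**Definition 1 (Safety).** A feedback $\pi$ is *safe* if every closed-loop solution starting in $\mathcal C$ stays in $\mathcal C$ throughout its forward interval of existence.

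We use two elementary forms of Nagumo's criterion [15].

- **(N1)** If $p+q\cdot\pi>\delta|q|$ on $\{h=-\gamma\}$, where $\delta\ge0$, then $\mathcal C_\gamma$ is forward invariant, even under additive input disturbances bounded by $\delta$.
- **(N2)** If $p+q\cdot\pi<0$ at some point of $\Sigma$, then $\pi$ is not safe.

## III. Robust Safety

We first recall and sharpen the guarantee of [1]. We then establish the two geometric facts behind our sample counts.

### A. From Input-to-State Safety to Exact Safety

The TR-OP controller $k_T$ returns the input $u$ closest to a nominal input, subject to
$$p+q\cdot u+\alpha(h)\ \ge\ \varphi|q|^2+a+b|u|. \tag{1}$$
Here $\varphi>0$, $a,b\ge0$, and $\alpha$ is an extended class $\mathcal K_\infty$ function.

Let $\mathcal T$ be the closed $r_2$-neighborhood of $\Sigma$, where $r_2>0$. Let $\mathfrak L_F$ denote the Lipschitz constant of $F$ on $\mathcal T$. In [1], $\pi$ is called *CBF-compliant* if:

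- every point of $\Sigma$ is within $r_1$ of a data state;
- $|\pi-k_T|\le M$ at the data states;
- $\pi$ is $L$-Lipschitz on $\mathcal T$.

We take the data states to lie in $\mathcal T$, as the proof in [1] requires. Put
$$r_3=r_1+r_2,\qquad E=Lr_3+M,\qquad \ell=\mathfrak L_p+\mathfrak L_{\alpha\circ h}+\mathfrak L_{\varphi|q|^2},\qquad \gamma_0=-\alpha^{-1}\Big(-\frac{E^2}{2\varphi}\Big).$$

**Theorem 1 ([1, Theorem 2], with the thresholds from its proof).** *Let $\pi$ be CBF-compliant, and suppose that*
$$a\ge\underline a:=r_3\ell,\qquad b\ge r_3\mathfrak L_q,\qquad \{h=-\gamma_0\}\subset\mathcal T .$$
*Then $\mathcal C_{\gamma_0}$ is forward invariant.*

If $\{h=-\gamma_0\}$ is empty, then $\mathcal C_{\gamma_0}=\mathbb R^n$ and the conclusion is vacuous. In every other case the enlargement can be removed.

**Proposition 1.** *Under the hypotheses of Theorem 1, with $\{h=-\gamma_0\}\ne\emptyset$, the feedback $\pi$ is safe. Moreover $E^2\le2\varphi\underline a$, and*
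$$p+q\cdot\pi\ \ge\ \tfrac\varphi2|q|^2+a-\underline a\qquad\text{on }\Sigma. \tag{2}$$

*Proof.* Some point with $h=-\gamma_0$ lies within $r_2$ of $\Sigma$. Comparing the values of $\alpha\circ h$ gives
$$\frac{E^2}{2\varphi}\le r_2\ell\le\underline a. \tag{3}$$
Let $x\in\Sigma$, let $x_i$ be a data state within $r_1$ of $x$, and put $u_i=k_T(x_i)$. By (1) at $x_i$ and the Lipschitz bounds,
$$p(x)+q(x)\cdot u_i-\varphi|q(x)|^2\ge a-r_1\ell+(b-r_1\mathfrak L_q)|u_i|\ge a-\underline a+r_2\ell .$$
Since $|\pi(x)-u_i|\le E$, at $x$ we have
$$p+q\cdot\pi\ge a-\underline a+r_2\ell+\varphi|q|^2-E|q| .$$
The inequality $E|q|\le\frac\varphi2|q|^2+\frac{E^2}{2\varphi}$ and (3) give (2). The inequality $E|q|\le\varphi|q|^2+\frac{E^2}{4\varphi}$ gives $p+q\cdot\pi\ge r_2\ell/2$. This is positive because $\alpha\circ h$ is not constant on $\mathcal T$, so (N1) applies. $\square$

From now on we use the following property of the expert.

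**Definition 2 (Robust Expert).** A feedback $k$ is *$(\varphi,a)$-robust*, for $\varphi>0$ and $a\ge0$, if
$$\beta:=p+q\cdot k\ \ge\ \varphi|q|^2+a\qquad\text{on }\Sigma .$$

Any TR-OP controller defined on $\Sigma$ has this property, including those with $b=0$.

### B. Covering and Continuity Properties

Let $\mu$ be surface measure on $\Sigma$. Since $\Sigma$ is a compact $C^1$ hypersurface, there is $A\ge1$ such that
$$A^{-1}t^d\le\mu(\Sigma\cap B(x,t))\le At^d. \tag{4}$$
The upper bound holds for all $x\in\mathbb R^n$ and $t>0$. The lower bound holds for $x\in\Sigma$ and $t\le1$.

Theorem 1 requires $r_1\le a/\ell$, so its datasets satisfy
$$N\ge A^{-1}\mu(\Sigma)\,(\ell/a)^{d}. \tag{5}$$
We replace the uniform net by a standard Vitali-type covering.

**Proposition 2.** *Let $\rho:\Sigma\to(0,1]$ be $\frac12$-Lipschitz. Then $\Sigma$ is covered by balls $B(x_i,\rho(x_i))$ with $x_1,\dots,x_N\in\Sigma$ and*
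$$N\le A4^d\int_\Sigma\rho^{-d}\,d\mu .$$

*Proof.* Keep choosing a point of $\Sigma$ that is not yet covered, and write $\rho_i=\rho(x_i)$. For $i<j$ and $t=|x_i-x_j|$, we have $\rho_i<t$ and $\rho_j\le\rho_i+t/2<3t/2$. Hence the balls $B(x_i,\rho_i/3)$ are disjoint.

On the $i$th of these balls, $\rho\le7\rho_i/6$. By (4), that ball contributes at least $A^{-1}(2/7)^d\ge A^{-1}4^{-d}$ to the integral. The procedure therefore stops within the stated number of steps. $\square$

Glaeser's inequality [16] shows that a nonnegative function with bounded second derivative has a Lipschitz square root. The function $\beta$ need not even be differentiable, but the ISSf term allows us to adapt the argument.

**Assumption 1.** The function $h$ is $C^3$, the maps $f,g$ are $C^2$, and $k$ is $(\varphi,0)$-robust. A constant $K$ bounds $\|p\|_{C^2(\Sigma)}$, $\max_\Sigma|k|$, and the Lipschitz constant of $k$ on $\mathbb R^n$.

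**Proposition 3.** *Under Assumption 1, $\sqrt\beta$ is bounded by $G$ and is $G$-Lipschitz on $\Sigma$, where $G$ depends only on $h,g,\varphi,K$.*

*Proof.* Boundedness is immediate. Fix $x\in\Sigma$ and a unit-speed geodesic $\xi:\mathbb R\to\Sigma$ with $\xi(0)=x$. Put
$$\beta_0=\beta(x),\qquad F(t)=p(\xi(t))+q(\xi(t))\cdot k(x).$$
Then $F(0)=\beta_0$ and $|F''|\le C$. Robustness gives $|q(x)|\le\sqrt{\beta_0/\varphi}$, so
$$|\beta(\xi(t))-F(t)|\le\big(\sqrt{\beta_0/\varphi}+C|t|\big)K|t| .$$
Thus there is $H>0$, depending only on $h,g,\varphi,K$, such that
$$|\beta(\xi(t))-\beta_0-F'(0)t|\le H\sqrt{\beta_0}\,|t|+H^2t^2\qquad(t\in\mathbb R).$$

Since $\beta\ge0$ at both $\xi(t)$ and $\xi(-t)$,
$$|F'(0)|\,t\le\beta_0+H\sqrt{\beta_0}\,t+H^2t^2\qquad(t>0).$$
Take $t=\sqrt{\beta_0}/H$, or let $t\to0$ if $\beta_0=0$. This gives $|F'(0)|\le3H\sqrt{\beta_0}$, and hence
$$\beta(\xi(t))\le\big(\sqrt{\beta_0}+2H|t|\big)^2 .$$

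So $\sqrt\beta$ is $2H$-Lipschitz along geodesics. Sufficiently close points of $\Sigma$ are joined by a geodesic of length at most twice their Euclidean distance. For all other pairs, boundedness of $\beta$ suffices. $\square$

## IV. Main Result

We now let the sample spacing and the training tolerance vary along the boundary. A *weight* with constant $G$ is a $G$-Lipschitz function $w:\Sigma\to(0,G]$.

**Definition 3 (Graded Compliance).** Let $k$ be $(\varphi,0)$-robust and $L$-Lipschitz on $\Sigma$. Let $w$ be a weight with constant $G$, and put $R=\max\{8G,16L/\sqrt\varphi\}$. The feedback $\pi=k_\theta\circ\mathbf c$ is *$w$-compliant* if it is $L$-Lipschitz on $\Sigma$ and the data states $x_i\in\Sigma$ satisfy
$$\Sigma\subset\bigcup_{i=1}^N B\big(x_i,w(x_i)/R\big), \tag{6}$$
$$|\pi(x_i)-k(x_i)|\le\tfrac12\sqrt\varphi\,w(x_i)\qquad(i=1,\dots,N). \tag{7}$$

**Remark 1.** The proof of Theorem 1 carries inequality (1) from a data state to a nearby state, and pays for the move out of $a$. We compare learner and expert at the same state. The entire discrepancy is then multiplied by $|q|$, which is at most $\sqrt{\beta/\varphi}$.

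**Theorem 2.** *In the setting of Definition 3, condition (6) can be met with*
$$N\le A(4R)^d\int_\Sigma w^{-d}\,d\mu. \tag{8}$$
*Every $w$-compliant feedback satisfies*
$$|\pi-k|\le\tfrac57\sqrt\varphi\,w\qquad\text{on }\Sigma. \tag{9}$$
*If $w^2\le\beta$ on $\Sigma$, every such feedback is safe. It remains safe under input disturbances bounded by $\frac17\sqrt\varphi\min w$.*

*Proof.* Proposition 2 with $\rho=w/R$ gives (8).

Let $x\in\Sigma$ lie in the $i$th ball of (6), and write $w_i=w(x_i)$. Then $w(x)\ge w_i-Gw_i/R\ge\frac78w_i$, and
$$|\pi(x)-k(x)|\le\tfrac12\sqrt\varphi\,w_i+\frac{2Lw_i}{R}\le\tfrac58\sqrt\varphi\,w_i\le\tfrac57\sqrt\varphi\,w(x).$$

If $w^2\le\beta$, then $\sqrt\varphi\,|q|\,w\le\beta$. Therefore
$$p+q\cdot\pi\ge\beta-|q|\,|\pi-k|\ge\tfrac27\beta>0\qquad\text{on }\Sigma.$$
For $\delta=\frac17\sqrt\varphi\min w$ we have $\delta|q|\le\beta/7$, so (N1) applies. $\square$

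The theorem allows any $\varphi>0$, needs no term $b|u|$, and uses no Lipschitz constant of the drift.

To evaluate (8), call $q$ *transversal* if $q|_\Sigma$ is $C^1$ and its tangential derivative $Dq$ has rank $m$ at every point of $Z$. The components of $q$ can then be used as coordinates near $Z$, which gives
$$\mu\{x\in\Sigma:|q(x)|\le t\}\le Ct^m\qquad(t>0). \tag{10}$$

**Corollary 1.** *Let $q$ be Lipschitz on $\Sigma$. Let $k$ be $(\varphi,a)$-robust and $L$-Lipschitz on $\Sigma$, with $0<a\le\frac12$. There is a set of at most $C\,\mathcal N(a)$ boundary states such that every feedback that is $L$-Lipschitz on $\Sigma$, and within $\frac12\sqrt{\varphi a}$ of $k$ at these states, is safe. Here*
$$\mathcal N(a)=\begin{cases}a^{-d/2}&\text{in general},\\ a^{-(d-m)/2}&\text{if $q$ is transversal and } m<d,\\ \log(1/a)&\text{if $q$ is transversal and } m=d,\\ 1&\text{if }Z=\emptyset,\end{cases}$$
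*and $C$ depends only on $\Sigma,q,\varphi,L$.*

*Proof.* Apply Theorem 2 with
$$w_a=\sqrt{\varphi|q|^2+a}.$$
This is a weight whose constant $G$ can be chosen independently of $a$, and $w_a^2\le\beta$. The first and last cases follow from $w_a\ge\sqrt a$ and $w_a\ge\sqrt\varphi\min_\Sigma|q|$.

For the other two cases, split $\Sigma$ into the set $\{|q|\le\sqrt a\}$, indexed by $j=0$, and the shells $\{2^{j-1}\sqrt a<|q|\le2^j\sqrt a\}$, $j\ge1$. Only $O(\log(1/a))$ pieces are nonempty. By (10), the $j$th piece contributes at most $C(2^j\sqrt a)^{m-d}$ to $\int w_a^{-d}\,d\mu$. Summing over $j$ gives both bounds. $\square$

These counts replace the order $a^{-d}$ in (5). A designer cannot always avoid small $a$, because every robust expert satisfies $a\le p$ on $Z$.

Corollary 1 uses a Lipschitz constant of the expert, which Theorem 1 does not. Without that assumption, the same saving holds for the number of demonstrations that must be fitted.

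**Corollary 2.** *Suppose a dataset and some feedback $\pi_0$ satisfy the hypotheses of Proposition 1, with $65\underline a\le a\le\frac12$. Then the dataset has a subset of size at most $C\,\mathcal N(a)$ such that every feedback that is $L$-Lipschitz on $\mathcal T$, and has training error at most $M$ on the subset, is safe. The constant $C$ depends only on $\Sigma,q,\varphi,L$.*

*Proof.* By (2), $\pi_0$ is $(\varphi/2,a')$-robust with $a'=64a/65$. Apply Corollary 1 with $\pi_0$ as the expert. For each resulting state $z_j$, keep one data state within $r_1$ of $z_j$.

If $\pi$ is as in the statement, then $|\pi(z_j)-\pi_0(z_j)|\le2(Lr_1+M)\le2E$. By Proposition 1,
$$(2E)^2\le8\varphi\underline a\le\tfrac14\cdot\tfrac\varphi2\,a'.$$
This is the tolerance required by Corollary 1. $\square$

Graded compliance also covers experts with $a=0$, to which Theorem 1 does not apply.

**Corollary 3.** *Let $k$ satisfy (1) on $\mathcal T$ with $a=b=0$ and $\alpha(r)=\alpha_0r$, $\alpha_0>0$. On $\mathcal T$, let $q$ be Lipschitz and let $k$ be $L$-Lipschitz. For all sufficiently small $\gamma>0$, every $w_{\alpha_0\gamma}$-compliant feedback that is $L$-Lipschitz on $\mathcal T$ renders $\mathcal C_\gamma$ forward invariant. Thus $O(\mathcal N(\alpha_0\gamma))$ demonstrations suffice.*

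*Proof.* Define $w=w_{\alpha_0\gamma}$ on all of $\mathcal T$ by the same formula. Its Lipschitz constant is bounded independently of $\gamma$.

By regularity and compactness, for small $\gamma$ every $x$ with $h(x)=-\gamma$ lies in $\mathcal T$ and within $C\gamma$ of $\Sigma$. Since $w\ge\sqrt{\alpha_0\gamma}$, inequality (9) gives, for small $\gamma$,
$$|\pi(x)-k(x)|\le\tfrac57\sqrt\varphi\,w(x)+C\gamma\le\tfrac67\sqrt\varphi\,w(x).$$
At $x$, inequality (1) reads $p+q\cdot k\ge w^2$, and $\sqrt\varphi|q|\le w$. Hence $p+q\cdot\pi\ge w^2/7>0$, and (N1) applies. The count follows as in Corollary 1. $\square$

In particular, for transversal $q$ with $m=d$, the enlargement $\gamma$ decays exponentially in the number of demonstrations.

## V. Matching Lower Bounds

We prove optimality in two senses. In the first, the dataset is chosen with full knowledge of the plant and must make every Lipschitz interpolant safe. In the second, the learner may return any feedback but has incomplete knowledge of the plant. In both, failure means loss of forward invariance. We do not bound the depth of the resulting excursions.

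### A. A Given Plant and Expert

**Definition 4 (Sufficient Dataset).** A finite nonempty set $X\subset\mathbb R^n$ is *$L$-sufficient* if every $L$-Lipschitz $\pi:\mathbb R^n\to\mathbb R^m$ with $\pi=k$ on $X$ is safe. Let $N^*(L)$ be the least size of such a set, or $\infty$ if there is none.

Any guarantee that uses only the Lipschitz constant of $\pi$ and its training errors needs at least $N^*(L)$ demonstrations. To see this, take $\mathbf c$ to be the identity.

Call $q$ *nondegenerate* if $|q|+\|Dq\|>0$ on $\Sigma$. This condition is implied by transversality.

**Theorem 3.** *Let Assumption 1 hold and let $q$ be nondegenerate. There are $L_0,c,C>0$, depending only on $h,g,\varphi,K$, such that for all $L\ge L_0$,*
$$c\,L^d\int_\Sigma\beta^{-d/2}\,d\mu\ \le\ N^*(L)\ \le\ C\,L^d\int_\Sigma\beta^{-d/2}\,d\mu. \tag{11}$$
*These quantities are finite if and only if $p>0$ on $Z$. In that case, the upper bound persists with training errors up to $\frac12\sqrt{\varphi\min\beta}$, whereas no dataset suffices if the uniform error tolerance exceeds $C\sqrt{\min\beta}$.*

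*Proof.* **Finiteness and upper bound.** By robustness, $\beta(z)=0$ exactly when $z\in Z$ and $p(z)=0$. At such a point, Proposition 3 gives $\beta(x)\le G^2|x-z|^2$, so the integral diverges.

Otherwise $w=\sqrt\beta$ is a weight with constant $G$. For $L\ge\max\{K,G\sqrt\varphi\}$ we have $R=16L/\sqrt\varphi$. Theorem 2 then gives the upper bound and the stated tolerance.

**A necessary condition.** Let $L\ge2K$ and let $X$ be $L$-sufficient. For $y\in\Sigma\setminus Z$, the feedback
$$\pi(x)=k(x)-\frac L2\operatorname{dist}(x,X)\frac{q(y)}{|q(y)|}$$
is $L$-Lipschitz and agrees with $k$ on $X$. Applying (N2) at $y$ yields
$$\operatorname{dist}(y,X)\le\frac{2\beta(y)}{L|q(y)|}. \tag{12}$$

**Growth of $q$.** Choose $\sigma>0$ with $|q|+\|Dq\|\ge4\sigma$ on $\Sigma$. At $x\in\Sigma$, let $v$ be a unit tangent vector attaining $\|Dq(x)\|$. For $0<t\le1$,
$$\max_\pm|q(x)\pm t\,Dq(x)v|\ge\max\{|q(x)|,\ t\|Dq(x)\|\}\ge2\sigma t .$$
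Now apply Taylor's theorem along the geodesic in direction $v$. There is $t_0\in(0,1]$, independent of $x$, such that for every $t\le t_0$ some $x'\in\Sigma\cap B(x,t)$ satisfies $|q(x')|\ge\sigma t$.

**A local count.** Put $\kappa=t_0/(2G)$ and $\rho=\kappa\sqrt\beta$. Then $\rho\le t_0$, and $\rho$ is $\frac12$-Lipschitz.

Fix $x$ with $\rho(x)>0$, set $t=\rho(x)/3$, and take $x'$ as above. Since $q$ is Lipschitz, there is a constant $\zeta\in(0,1]$ such that $|q|\ge\sigma t/2$ on the patch
$$P=\Sigma\cap B(x',\zeta t).$$
Also $P\subset B(x,2t)$, so $\rho\le4t$ on $P$. Hence
$$\frac{\beta}{|q|}\le C_1t\quad\text{on }P,\qquad C_1=\frac{32}{\kappa^2\sigma}. \tag{13}$$

Let $L\ge2C_1$. By (12) and (13), $P$ is covered by balls of radius $2C_1t/L\le t$ centered at points of $X\cap B(x,3t)$. By (4),
$$\#\big(X\cap B(x,\rho(x))\big)\ge A^{-2}\Big(\frac{\zeta L}{2C_1}\Big)^d=:c_1L^d. \tag{14}$$

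**Integration.** For $z\in X$, let
$$S_z=\{x\in\Sigma:\rho(x)>0,\ |x-z|\le\rho(x)\}.$$
For $x,y\in S_z$ we have $\rho(x)-\rho(y)\le\frac12(\rho(x)+\rho(y))$, that is, $\rho(x)\le3\rho(y)$. So if $S_z$ is nonempty, then $\rho_*=\inf_{S_z}\rho$ is positive and $S_z\subset B(z,3\rho_*)$. By (4), $\int_{S_z}\rho^{-d}\,d\mu\le A3^d$.

Multiplying (14) by $\rho(x)^{-d}$ and integrating gives
$$c_1L^d\int_{\{\rho>0\}}\rho^{-d}\,d\mu\le\sum_{z\in X}\int_{S_z}\rho^{-d}\,d\mu\le A3^d\,\#X .$$
By nondegeneracy, $Z$ lies locally in a hypersurface of $\Sigma$. Thus $\{\rho=0\}\subset Z$ has measure zero, and the lower bound in (11) follows.

**Training error.** Suppose $\min\beta>0$, and apply (13) with $x$ a minimizer of $\beta$. This gives $y\in\Sigma\setminus Z$ with $\beta(y)/|q(y)|\le C\sqrt{\min\beta}$. For $M>C\sqrt{\min\beta}$, the feedback $k-Mq(y)/|q(y)|$ has error $M$ everywhere and is unsafe by (N2). $\square$

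Although $\beta$ depends on the expert, in the transversal case the order of the integral is set by the plant and the barrier.

**Corollary 4.** *In Theorem 3, suppose that $q$ is transversal, $Z\neq\emptyset$, and $p>0$ on $Z$. Then for $L\ge L_0$, with constants depending only on $h,g,\varphi,K$,*
$$N^*(L)\asymp\begin{cases}\displaystyle L^d\int_Z(L_fh)^{-(d-m)/2}\,d\mathrm{vol}_Z,&m<d,\\[3mm] \displaystyle L^d\sum_{z\in Z}\log\Big(2+\frac1{L_fh(z)}\Big),&m=d.\end{cases}$$

*Proof.* By the implicit function theorem, $Z$ is covered by finitely many bi-Lipschitz product charts $(y,z)$ of $\Sigma$. In each, $y=q$ ranges over a ball about $0$ in $\mathbb R^m$, and $(0,z)$ is the point $z\in Z$.

Since $\beta=p$ on $Z$, Proposition 3 and robustness give
$$\big|\sqrt{\beta(y,z)}-\sqrt{p(z)}\big|\le C|y|,\qquad \sqrt{\beta(y,z)}\ge\sqrt\varphi\,|y| .$$
Hence $\sqrt{\beta(y,z)}\asymp|y|+\sqrt{p(z)}$.

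Uniformly for $0<p\le K$, the integral of $(|y|+\sqrt p)^{-d}$ over the ball is of order $p^{-(d-m)/2}$ if $m<d$, and of order $\log(2+1/p)$ if $m=d$. Outside the charts, $\beta\ge\varphi|q|^2\ge c$. That region contributes a bounded amount, which is absorbed because $p\le K$. Now apply (11). $\square$

Thus, for fixed $\varphi$ and $K$, no choice of $a$, $b$ or the nominal controller changes the order of $N^*(L)$.

### B. Arbitrary Learners, Smooth Experts and Noisy Labels

Let $h$ be smooth, let $1\le m<d$, and fix $\varphi>0$ and an integer $s\ge1$. Write $\|\cdot\|_s$ for the $W^{s,\infty}(\mathbb R^n)$ norm, so that $s=1$ is the bounded Lipschitz case. Fix a smooth, compactly supported nominal map $\bar q:\mathbb R^n\to\mathbb R^m$ that is transversal on $\Sigma$ and has a zero there.

**Definition 5 (Minimax Count).** Let $\mathcal P_a$ be the class of triples $(f,g,k)$ such that $|q-\bar q|\le2\sqrt a$ on $\Sigma$, the expert $k$ is $(\varphi,a)$-robust, and $\|k\|_s\le L$.

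A learner knows this class and a noise level $\nu\ge0$. It queries $N$ states, possibly adaptively and at random. At each it observes $k(x_i)$ plus independent centered Gaussian noise with covariance $\nu^2I$. It then returns a locally Lipschitz state feedback.

Let $N_s(a,\nu)$ be the least $N$ for which some learner returns a safe feedback with probability at least $2/3$ on every member of $\mathcal P_a$.

**Theorem 4.** *In this setting, for every sufficiently large fixed $L$, all sufficiently small $a>0$, and all $\nu\ge0$,*
$$N_s(a,\nu)\asymp a^{-\frac{n-1-m}{2s}}\Big(1+\frac{\nu^2}{a}\log\frac1a\Big),$$
*with constants independent of $a$ and $\nu$. Nonadaptive queries on $\Sigma$ attain the upper bound.*

The proof combines local polynomial interpolation with the classical hypercube-of-bumps method of nonparametric statistics [17].

*Proof.* **Upper bound.** Put $\bar w=|\bar q|+\sqrt a$. Every member of the class satisfies $\bar w\le(\varphi^{-1/2}+3)w_a$ on $\Sigma$. So there is $c_0>0$ such that
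$$|\pi-k|\le c_0\bar w\quad\text{on }\Sigma \tag{15}$$
implies $|\pi-k|\le\frac12\sqrt\varphi\,w_a$. This gives $p+q\cdot\pi\ge w_a^2/2>0$, so (15) implies safety.

Cover $\Sigma$ by finitely many smooth embeddings $\Phi:[0,1]^d\to\Sigma$. For a dyadic cube $Q$ of side $t$, define its *nodes* as the images of the centers of its $s^d$ congruent subcubes.

If $\|e\|_s\le2L$, then on $Q$ the map $e\circ\Phi$ is within $Ct^s$ of a Taylor polynomial of degree $s-1$. Tensor-product interpolation bounds this polynomial by its values at the centers, with a constant independent of $t$. Thus, for a constant $\Lambda$,
$$\max_{\Phi(Q)}|e|\le\Lambda\Big(\max_{\text{nodes of }Q}|e|+t^s\Big). \tag{16}$$

In each chart, start from the unit cube and subdivide $Q$ dyadically whenever
$$2\Lambda t^s>c_0\min_{\Phi(Q)}\bar w .$$
A subdivided cube has $t\ge ca^{1/(2s)}$, and $|\bar q|\le Ct$ on its image. By (10) for $\bar q$, at most $Ct^{m-d}$ cubes of side $t$ are subdivided. Summing over dyadic $t$, the final cubes have $O(a^{-(d-m)/(2s)})$ nodes in total.

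Set $\eta=c_0\sqrt a/(6\Lambda)$. Query each of these nodes $\lceil1+C\nu^2a^{-1}\log(1/a)\rceil$ times and average the responses. For $C$ large enough, the Gaussian tail bound and a union bound show that, with probability at least $1-a$, all averages are within $\eta$ of the expert's values.

On this event, let $\pi$ satisfy $\|\pi\|_s\le L$ and fit the averages within $2\eta$. Its error at the nodes is at most $3\eta$, so (16) and the stopping rule give (15). To select such a $\pi$, fix a sequence that is dense in $\{\|\pi\|_s\le L\}$ for uniform convergence on $\Sigma$, and take the first member that fits. One exists on this event, because $k$ fits within $\eta$.

**A family of hard instances.** Let $t=a^{1/(2s)}$. The zero set of $\bar q$ in $\Sigma$ is a manifold of dimension $d-m$. It therefore contains points $z_1,\dots,z_J$ at mutual distances greater than $2t$, with
$$J\ge ca^{-(d-m)/(2s)} .$$
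Fix a smooth $\psi:\mathbb R^n\to[0,1]$ supported in the unit ball, with $\psi(0)=1$. Fix a smooth, compactly supported vector field $V$ with $L_Vh=1$ on $\Sigma$. For $\omega\in\{\pm1\}^J$, define
$$q_\omega(x)=\bar q(x)+2\sqrt a\sum_{j=1}^J\omega_j\,\psi\Big(\frac{x-z_j}t\Big)\mathbf e_1,$$
$$f_\omega=(a-|q_\omega|^2)V,\qquad g_\omega=Vq_\omega^\top,\qquad k_\omega=(1+\varphi)q_\omega,$$
where $\mathbf e_1$ is the first basis vector of $\mathbb R^m$.

On $\Sigma$ we have $q=q_\omega$ and $\beta=a+\varphi|q_\omega|^2$. In fact $k_\omega$ coincides there with the TR-OP controller for $b=0$ and zero nominal input. Since $\sqrt a=t^s$ and $t\le1$,
$$\|k_\omega\|_s\le(1+\varphi)(\|\bar q\|_s+2\|\psi\|_s).$$
So all these triples belong to $\mathcal P_a$ once $L$ exceeds the right-hand side.

At $z_j$, a feedback $\pi$ gives
$$\dot h=-3a+2\sqrt a\,\omega_j\pi_1(z_j).$$
By (N2), a safe feedback satisfies $\operatorname{sign}\pi_1(z_j)=\omega_j$ for every $j$.

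**Lower bound.** Draw $\omega$ uniformly, and consider a learner that succeeds with probability at least $2/3$. Its transcript consists of its random seed, queries and responses. Each response depends on at most one sign, so the signs are independent given the transcript.

If $N<J$, some ball $B(z_j,t)$ is never queried. Its sign remains uniform, and the success probability is at most $1/2$. Hence $N\ge J$, which settles the case $\nu=0$.

Now let $\nu>0$. Let $\lambda_j$ be the posterior log-odds of the true value of $\omega_j$ against the opposite value. Then $|\lambda_j|$ is a function of the transcript. Put $\bar\lambda=J^{-1}\sum_j|\lambda_j|$. By independence and convexity, the conditional success probability is at most
$$\prod_{j}\big(1+\exp(-|\lambda_j|)\big)^{-1}\le\big(1+J\exp(-\bar\lambda)\big)^{-1}.$$
This is at most $1/3$ when $\bar\lambda\le\log(J/2)$. Therefore $\bar\lambda>\log(J/2)$ with probability at least $1/2$, and
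$$\mathbb E\bar\lambda\ge\tfrac12\log(J/2). \tag{17}$$

Flipping a sign changes the mean of a response by at most $4(1+\varphi)\sqrt a$. Given $\omega$ and the past, a query increases $\sum_j\lambda_j$ in expectation by the corresponding Gaussian Kullback–Leibler divergence, which is at most $8(1+\varphi)^2a/\nu^2$.

Given the transcript, the negative part of $\lambda_j$ has mean $|\lambda_j|/(1+\exp|\lambda_j|)\le\frac12$. Hence $\mathbb E|\lambda_j|\le\mathbb E\lambda_j+1$, and
$$\mathbb E\bar\lambda\le1+\frac{8(1+\varphi)^2aN}{\nu^2J}. \tag{18}$$
For small $a$, (17) and (18) give $N\ge cJ\nu^2a^{-1}\log(1/a)$. Together with $N\ge J$, this proves the lower bound. $\square$

With $s=1$ and $\nu=0$, Theorem 4 matches the exponent $(d-m)/2$ of Corollary 1, although the learner is allowed arbitrarily high gain.

## VI. Example: Inverted Pendula

We close with an analytic example. Consider $m$ actuated pendula,
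$$\ddot\theta=\sin\theta+u,\qquad\theta\in\mathbb R^m,$$
with the sine taken componentwise. The case $m=1$ is the plant simulated in [1]. For $0<\epsilon\le\frac14$, let
$$h=1-|\theta|^2-2\epsilon\,\theta\cdot\dot\theta-|\dot\theta|^2,\qquad\text{so that}\qquad q=-2(\dot\theta+\epsilon\theta).$$
As $\epsilon\to0$, these safe sets approach the unit ball. For the expert
$$k=-\sin\theta-\theta-2\epsilon\dot\theta+\varphi q,$$
direct differentiation gives $\dot h=2\epsilon(1-h)+\varphi|q|^2$. Thus $\beta=2\epsilon+\varphi|q|^2$ on $\Sigma$, and $p=2\epsilon$ on $Z$.

Use the state coordinates $x=(x^{(1)},x^{(2)})=(\sqrt{1-\epsilon^2}\,\theta,\ \dot\theta+\epsilon\theta)$. Then $h=1-|x|^2$, $g=[\,0\ \ I\,]^\top$ and $q=-2x^{(2)}$ do not depend on $\epsilon$. The map $q$ is transversal, and Assumption 1 holds with $K$ independent of $\epsilon$. For fixed $\varphi$ and fixed $L\ge L_0$, Corollary 4 gives $N^*(L)$ up to constants.

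The TR-OP constraint is feasible on $Z$ only if $a\le2\epsilon$. Also $\ell\ge\mathfrak L_{\varphi|q|^2}$ is bounded below. So (5) gives the following comparison.

| Pendula | Needed to apply Theorem 1 | Necessary and sufficient (Definition 4) |
|---|---|---|
| $m=1$ | $\Omega(\epsilon^{-1})$ | $\Theta(\log(1/\epsilon))$ |
| $m=2$ | $\Omega(\epsilon^{-3})$ | $\Theta(\epsilon^{-1/2})$ |
| general $m\ge2$ | $\Omega(\epsilon^{-(2m-1)})$ | $\Theta(\epsilon^{-(m-1)/2})$ |

For a single pendulum, an order-optimal dataset clusters geometrically around the two boundary states at which the torque has no instantaneous effect on $h$.
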